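\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title[Long latency periods and long memory]{The Erd\H{o}s--R\'enyi Law for Long Latency Periods under Berman's Condition, and beyond It for Monotone Moving Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shared server suffers a latency period when its average workload over a long time segment exceeds capacity. The Erd\H{o}s--R\'enyi law predicts that the waiting time for such a segment is, on the logarithmic scale, the reciprocal of its probability. We study this prediction for a growing population of customers driven by a moving average with square-summable coefficients. For innovations with all moments finite we prove it, up to arbitrarily small changes of the target set, under a weak form of Berman's covariance condition $\rho(k)\log k\to0$. Nothing else is required of the coefficients. For one-sided, nonincreasing, non-summable coefficients and innovations with an exponential moment, we prove an explicit strong law however slowly the covariance decays. Its rate is given by the ground state of a generalized random energy model. In this class Berman's condition is necessary and sufficient for the Erd\H{o}s--R\'enyi law. The first result rests on a decoupling theorem for the shifts of a linear statistic.
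\end{abstract}

\maketitle

{\bf AMS (2020) Subject Classification:} Primary 60F15, Secondary 60F10, 60G10, 60G70

\section{Introduction}\label{sec:intro}

A cloud provider sells more capacity than it owns, and relies on the demands of its customers averaging out. A fluctuation common to all customers does not average out. From time to time it keeps the mean workload above capacity for a long period, and a service guarantee has to allow for these \emph{latency periods}. Ghosh and Ghosh \cite{GG} modeled them as \emph{long strange segments} of a workload whose population grows polynomially and whose common factor is a moving average. For absolutely summable coefficients with nonzero sum, and innovations with all exponential moments, they showed that the longest latency period up to time $t$ grows like $\log t$.

Their theorem is an instance of a rule that goes back to Erd\H{o}s and R\'enyi \cite{ER}: a segment of probability $p$ is first seen at time $p^{-1+o(1)}$. Measured traffic, however, often has long memory \cite{LTWW}, and the growth of long strange segments is itself used as a gauge of memory \cite{RS,GS}. A moving average makes sense as soon as its coefficients are square-summable, and its covariance $\rho(k)$ may then tend to zero arbitrarily slowly. How much memory does the rule tolerate, and what takes its place when it fails?

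We show that a condition on the covariance alone is enough for the rule, although the process need be neither Gaussian nor strongly mixing. The threshold is $\rho(k)\asymp1/\log k$. Our contributions are the following.

\begin{enumerate}[a)]
\item We prove the rule for every moving average whose covariance satisfies a weak form of Berman's condition $\rho(k)\log k\to0$ and whose innovations have all moments finite (Theorem~\ref{thm:A}). The target set is any Borel set bounded away from the mean, and is allowed an arbitrarily small perturbation. In particular, a large deviation principle with a good rate function, at any nondecreasing speed, implies the corresponding strong law.

\item For one-sided, nonincreasing, non-summable coefficients and innovations with an exponential moment, we find the almost sure growth rate of the waiting time for a latency period (Theorem~\ref{thm:B}). No rate of decay and no regular variation are assumed. In this class the rule holds if and only if Berman's condition does (Corollary~\ref{cor}). At the threshold the longest latency period can be a power of $t$ (Example~\ref{ex:log}).

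\item We prove a decoupling theorem for the shifts of an arbitrary linear statistic of innovations with all moments (Theorem~\ref{thm:dec}). If few pairs of shifts are appreciably correlated, they come close to every set that somewhat fewer independent copies would visit.
\end{enumerate}

We do not treat innovations with power-law tails, and we have no formula for general non-monotone covariances beyond Berman's condition.

Section~\ref{sec:model} contains the model, the results, examples and a discussion of earlier work. Section~\ref{sec:tools} develops the comparison and decoupling tools, and Section~\ref{sec:proofs} proves the main results.

\section{Cloud Model and Main Results}\label{sec:model}

We use the model of \cite{GG} under weaker assumptions. There are $K$ groups of customers. At time $t\ge1$ group $i$ has $n_i(t)=c_i\lfloor t^\alpha\rfloor$ members, where $\alpha>0$ and the $c_i$ are positive integers. The workload of customer $j$ of group $i$ deviates from its mean by
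\[
X_{i,j}(t)=\beta_i\cdot Z(t)+e_{i,j}(t),\qquad Z(t)=\sum_{k\in\mathbb Z}\phi_k\,\xi(t-k).
\]
Here $\beta_i\in\mathbb R^K$, the $\xi(t)$ are i.i.d.\ centered vectors, and the $e_{i,j}(t)$ are i.i.d.\ centered variables independent of the $\xi(t)$. \emph{Throughout, $0<\sum_k\phi_k^2<\infty$, and $\xi(t)$ and $e_{i,j}(t)$ have finite moments of all orders.}

Put $\bar\beta=\sum_ic_i\beta_i/\sum_ic_i$ and $\zeta_t=\bar\beta\cdot\xi(t)$. We assume that $\zeta_0$ is nondegenerate and, after rescaling $\xi$ and $\phi$, that $E\zeta_0^2=1$. The common factor per customer and its covariance are
\[
Y_t=\sum_k\phi_k\zeta_{t-k},\qquad \rho(k)=\Cov(Y_0,Y_k)=\sum_j\phi_j\phi_{j+k}.
\]
For a segment $(k,l]$ define
\[
\bar X(k,l)=\frac{\sum_{t=k+1}^l\sum_{i=1}^K\sum_{j=1}^{n_i(t)}X_{i,j}(t)}{\sum_{t=k+1}^l\sum_{i=1}^Kn_i(t)},\qquad
\bar Y(k,l)=\frac{Y_{k+1}+\dots+Y_l}{l-k},
\]
and let $V(r)=\Var\bar Y(0,r)$. Both $\rho(r)$ and $V(r)$ tend to zero. For a Borel set $A$, the waiting time for a strange segment of length at least $r$ is
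\[
T_r(A)=\inf\{l:\ \bar X(k,l)\in A\text{ for some }0\le k\le l-r\},
\]
and the longest strange segment up to time $t$ has length $R_t(A)=\sup\{r:T_r(A)\le t\}$. If the capacity per customer is $c>0$ above the mean workload, latency periods correspond to $A=(c,\infty)$. We then write $T_r(c)$ and $R_t(c)$.

\begin{assumption}\label{ass}
$\sum_k\exp\{-u/|\rho(k)|\}<\infty$ for every $u>0$.
\end{assumption}

Terms with $\rho(k)=0$ are read as zero. The assumption holds if $\rho(k)\log k\to0$, and also if $\sum_k|\rho(k)|^p<\infty$ for some finite $p$. It therefore covers all absolutely summable coefficients, including those with sum zero, and all coefficients that are $O(|k|^{-a})$ for some $a>1/2$.

Write $A^\epsilon=\{x:\dist(x,A)\le\epsilon\}$, $A_\epsilon=\{x:\dist(x,A^c)>\epsilon\}$, and
\[
J_r(A)=-\log\,\sup_{l\ge r}P[\bar Y(0,l)\in A]\in[0,\infty].
\]

\begin{theorem}\label{thm:A}
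Suppose that Assumption~\ref{ass} holds and that $A$ is a Borel set with $0\notin\bar A$. If $0<\epsilon<\min\{1,\dist(0,A)\}$, then almost surely, for all large $r$,
\begin{equation}\label{eq:A}
(1-\epsilon)J_r(A^\epsilon)\le\log T_r(A)\le(1+\epsilon)J_r(A_\epsilon).
\end{equation}
In particular, if $\bar Y(0,r)$ satisfies a large deviation principle with nondecreasing speed $h_r\to\infty$ and good rate function $I$, then
\begin{equation}\label{eq:A2}
\inf_{\bar A}I\le\liminf_{r\to\infty}\frac{\log T_r(A)}{h_r}\le\limsup_{r\to\infty}\frac{\log T_r(A)}{h_r}\le\inf_{A^\circ}I\qquad a.s.
\end{equation}
\end{theorem}

The case $h_r=r$ of \eqref{eq:A2} is the law of \cite{GG}. To describe what happens without Assumption~\ref{ass}, we split the variance of an average of length $r$ by time scale. Suppose that $\rho$ is nonincreasing on $k\ge0$, and put
\[
D_0=0,\qquad D_j=V(r)-\rho(2^jr),\qquad d_j=D_j-D_{j-1}\quad(j\ge1).
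\]
These nonnegative numbers depend on $r$. Define
\begin{equation}\label{eq:M}
M(r,m)=\inf_{0<\lambda_1\le\dots\le\lambda_m}\ \sum_{j=1}^m\Big(\lambda_j\log2+\frac{d_j}{2\lambda_j}\Big)
\end{equation}
and $m_r=m_r(c)=\min\{m\ge1:M(r,m)\ge c\}$.

\begin{theorem}\label{thm:B}
Suppose that $\phi_k=0$ for $k<0$, that $\phi_0\ge\phi_1\ge\dots\ge0$ and $\sum_k\phi_k=\infty$, and that $Ee^{u|\zeta_0|}<\infty$ for some $u>0$. Then for every $c>0$
\[
\lim_{r\to\infty}\frac{\log_2\big(T_r(c)/r\big)}{m_r(c)}=1\qquad a.s.
\]
\end{theorem}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:B}, fix $c>0$ and let $p_r=P[\bar Y(0,r)>c]$. Then $\log(1/p_r)\sim c^2/(2V(r))$, and the following are equivalent:
\begin{enumerate}[(i)]
\item $\rho(k)\log k\to0$;
\item $\log T_r(c)\sim\log(1/p_r)$ almost surely;
\item $\log(T_r(c)/r)\sim\log(1/p_r)$ almost surely.
\end{enumerate}
\end{corollary}

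\begin{remark}
The equivalence with (iii) shows that the rule cannot be repaired beyond Berman's condition by counting only disjoint segments.
\end{remark}

\begin{remark}\label{rem:mono}
Summation by parts gives
\[
\sum_{j\le m}\frac{d_j}{\lambda_j}=\frac{D_m}{\lambda_m}+\sum_{j<m}D_j\Big(\frac1{\lambda_j}-\frac1{\lambda_{j+1}}\Big),
\]
so \eqref{eq:M} is a nondecreasing function of each $D_j$. It equals $\sqrt{2mD_m\log2}$ if the $d_j$ are nonincreasing, and $\sum_j\sqrt{2d_j\log2}$ if they are nondecreasing.
\end{remark}

\begin{example}\label{ex:log}
Let $\zeta_0$ have an exponential moment, let $a,b>0$, and take
\[
\phi_k=(ab)^{1/2}(k+2)^{-1/2}\big(\log(k+2)\big)^{-(1+b)/2},\qquad k\ge0.
\]
The terms with $j<k$ contribute $O((\log k)^{-1-b})$ to $\rho(k)=\sum_j\phi_j\phi_{j+k}$. The sum of the others lies between $\sum_{j\ge2k}\phi_j^2$ and $\sum_{j\ge k}\phi_j^2$. Hence $\rho(k)$, and with it $V(k)$, equals $a(\log k)^{-b}+O((\log k)^{-1-b})$. With $s=\log r$ we get
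\[
D_j=f(j\log2)+O(s^{-1-b}),\qquad f(x)=a\big(s^{-b}-(s+x)^{-b}\big).
\]
Put $w=m\log2$. Since $f$ is concave, for each $\eta>0$ there is a $j_0$ such that $D_j\ge(1-\eta)(j-j_0)^+f(w)/m$ for all $j\le m$ and large $r$. Remark~\ref{rem:mono} now bounds $M$ from below, and constant $\lambda_j$ bound it from above. The result is $M(r,m)\sim\sqrt{2wf(w)}$ as $r,m\to\infty$. Solving $2wf(w)=c^2$ and passing from $T_r$ to $R_t$, we obtain almost surely
\begin{align*}
\log R_t(c)&\sim\big(2ac^{-2}\log t\big)^{1/b}&&\text{if }b>1,\\
\log R_t(c)&\sim\kappa\log t&&\text{if }b=1,\\
\log\big(t/R_t(c)\big)&\sim c\,(2ab)^{-1/2}(\log t)^{(1+b)/2}&&\text{if }b<1,
\end{align*}
where $\kappa$ is the root in $(0,1)$ of $2a(1-\kappa)^2=c^2\kappa$. Treating disjoint segments as independent would give the wrong equation $2a(1-\kappa)=c^2\kappa$. For $b<1$ no finite safety margin $c$ prevents latency periods of length $t^{1-o(1)}$.
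\end{example}

\begin{example}
Theorem~\ref{thm:A} needs no exponential moment. Let $\zeta_0$ be the standardized version of $e^{vg}$, with $v>0$ and $g$ standard normal, and let $\phi_k=(k+1)^{-a}$ for $k\ge0$, with $1/2<a<1$. The coefficients $b_j\ge0$ of $\bar Y(0,l)$ have maximum $b_*\asymp l^{-a}$, and $V(l)\asymp l^{1-2a}$. For $x>0$, $y=(\log l)^{-3}$ and large $l$, one large innovation and Bernstein's inequality give, respectively,
\begin{align*}
P[\bar Y(0,l)>x]&\ge\tfrac12P[b_*\zeta_0>x+1],\\
P[\bar Y(0,l)>x]&\le y^{-2}V(l)E[\zeta_0^2;\,b_*\zeta_0>y]+e^{-x^2/(2V(l)+xy)}.
\end{align*}
Thus $J_r((x,\infty))\sim a^2(\log r)^2/(2v^2)$, and $\log R_t(c)\sim(v/a)\sqrt{2\log t}$ almost surely, whatever the capacity.
\end{example}

We close the section with earlier work and the obstacles to the usual method. Long strange segments of heavy-tailed moving averages were studied in \cite{MRS} under short memory and in \cite{RS} under long memory. The closest result to ours is that of Ghosh and Samorodnitsky \cite{GS}. They treat vector innovations with exponential moments, and coefficients that are absolutely summable or regularly varying with index in $[-1,-1/2)$. The clustering of strange segments under short and long memory is described in \cite{CS1,CS2}. The condition $\rho(k)\log k\to0$ comes from Berman's work on maxima of Gaussian sequences \cite{Be}. See \cite[Chapter 4]{LLR} for weakened forms, and Mittal and Ylvisaker \cite{MY} for Gaussian maxima when it fails.

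The lower bound in \eqref{eq:A} is a union bound. The usual proof of an upper bound discards the coefficients at large lags, so that distant segments become independent. This needs information on the tail of $(\phi_k)$ which the covariance does not provide. We sort the coefficients by size instead. The large ones are few, so along a suitable sparse set of shifts they act on disjoint sets of innovations. The small ones produce a field that behaves as if it were Gaussian, and for that field the covariance is enough.

Beyond Berman's condition the slow components of the workload are not renewed often enough before time $t$ to take all the values that a first moment calculation asks of them. Formula \eqref{eq:M} accounts for this. It is the ground state energy of Derrida's generalized random energy model \cite{De}; see Bovier and Kurkova \cite{BK}. That formula is theirs, and comparison with a Gaussian field on a tree is a standard device, used for instance in \cite{BZ}.

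\section{Comparison and Decoupling of Linear Statistics}\label{sec:tools}

In this section $\zeta=(\zeta_j)$ is a countable family of i.i.d.\ variables with mean zero and variance one, and $g=(g_j)$ is a family of independent standard normals. We use three Gaussian facts; see \cite[Theorem 5.5]{BLM}, \cite[Chapter 2]{AT} and \cite{Ch2}.
\begin{enumerate}[({G}1)]
\item If $F$ is $\sigma$-Lipschitz, then $Ee^{\lambda(F(g)-EF(g))}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
\item (Sudakov--Fernique.) If centered Gaussian vectors satisfy $E(W_i-W_j)^2\le E(W_i'-W_j')^2$ for all $i,j$, then $E\max_iW_i\le E\max_iW_i'$.
\item If the covariance matrices of centered Gaussian vectors $W,W'$ differ by at most $\eta$ in each entry, and $\Psi$ is smooth with bounded first and second derivatives, then $|E\Psi(W)-E\Psi(W')|\le\frac\eta2\sup\sum_{i,j}|\partial_i\partial_j\Psi|$.
\end{enumerate}

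The first theorem applies Lindeberg's method to a smoothed maximum, as in Chatterjee \cite{Ch1}, and uses the stability of the smoothing weights as in \cite{CCK}. We compare exponential moments, which makes the error probabilities small enough for strong laws.

\begin{theorem}\label{thm:comp}
Let $f_1,\dots,f_N$ be $1$-Lipschitz functions on $\mathbb R$, and let $b^1,\dots,b^N$ be vectors with $\|b^i\|_2\le\sigma$ and $\|b^i\|_\infty\le\delta$. Put $H(x)=\max_if_i(\langle b^i,x\rangle)$.
\begin{enumerate}[(i)]
\item Suppose that $\gamma>0$, $\gamma\delta\le1$ and $E|\zeta_0|^3e^{3\gamma\delta|\zeta_0|}\le L$. There is a constant $C$, depending only on $L$, such that for all $y>0$
\[
P\Big[|H(\zeta)-EH(g)|>y+\frac{2+\log N}\gamma+C\gamma^2\delta\sigma^2\Big]\le2\exp\Big\{-\frac y2\min\Big(\gamma,\frac y{\sigma^2}\Big)\Big\}.
\]
\item If the $b^i$ are replaced by vectors whose Gram matrix differs by at most $\eta$ in each entry, then $EH(g)$ changes by at most $3\sqrt{\eta(2+\log N)}$.
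\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tilde f_i(z)=Ef_i(z+g_0/\gamma)$. Then $|\tilde f_i-f_i|\le1/\gamma$, $|\tilde f_i'|\le1$, $|\tilde f_i''|\le\gamma$ and $|\tilde f_i'''|\le2\gamma^2$. Put
\[
\Psi(z)=\frac1\gamma\log\sum_ie^{\gamma\tilde f_i(z_i)},\qquad F(x)=\Psi\big(\langle b^1,x\rangle,\dots,\langle b^N,x\rangle\big),
\]
and let $\pi_i$ be the probability weights proportional to $e^{\gamma\tilde f_i(z_i)}$. We have
\begin{equation}\label{eq:soft}
-1/\gamma\le F-H\le(1+\log N)/\gamma .
\end{equation}
Differentiation gives $\sum_{i,j}|\partial_i\partial_j\Psi|\le3\gamma$. By (G3), the change in (ii) is at most $\frac32\gamma\eta+(2+\log N)/\gamma$ for every $\gamma>0$. Optimizing over $\gamma$ proves (ii).

For (i) we may assume, by approximation in $L^2$, that the $b^i$ have finite support. Fix $|\lambda|\le\gamma$ and put $G=e^{\lambda F}$ and $q_j=\sum_i\pi_i|b^i_j|^3$. Note that $\sum_jq_j\le\delta\sigma^2$. By the bounds on $\tilde f_i$ and Jensen's inequality,
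\[
|\partial_j^ke^{\gamma F}|\le C\gamma^kq_j^{k/3}e^{\gamma F},\qquad k=1,2,3.
\]
Since $G=(e^{\gamma F})^{\lambda/\gamma}$, it follows that $|\partial_j^3G|\le C|\lambda|\gamma^2q_jG$. Moreover, changing $x_j$ by $z$ multiplies $q_jG$ by a factor between $e^{-3\gamma\delta|z|}$ and $e^{3\gamma\delta|z|}$.

For $0\le s\le1$ let $x^s$ have independent coordinates, distributed as $\zeta_0$ with probability $s$ and as $g_0$ otherwise. Write $x^{s,j}(z)$ for $x^s$ with its $j$th coordinate set to $z$. With $\zeta_0,g_0$ independent of $x^s$,
\[
\frac d{ds}EG(x^s)=\sum_jE\big[G(x^{s,j}(\zeta_0))-G(x^{s,j}(g_0))\big].
\]
Expand around $z=0$. The terms of order at most two cancel, so the $j$th summand has modulus at most $C|\lambda|\gamma^2E(q_jG)(x^{s,j}(0))$. By independence and Jensen's inequality,
\[
E(q_jG)(x^s)\ge E(q_jG)(x^{s,j}(0))\,Ee^{-3|x^s_j|}\ge e^{-3}E(q_jG)(x^{s,j}(0)).
\]
Summing over $j$ gives $|\frac d{ds}\log EG(x^s)|\le C|\lambda|\gamma^2\delta\sigma^2$. Since $F$ is $\sigma$-Lipschitz, (G1) yields
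\[
\log Ee^{\lambda(F(\zeta)-EF(g))}\le\lambda^2\sigma^2/2+C|\lambda|\gamma^2\delta\sigma^2 .
\]
Apply Markov's inequality with $\lambda=\pm\min(\gamma,y/\sigma^2)$ and use \eqref{eq:soft}.
\end{proof}

To dispense with exponential moments we truncate. Let $\zeta_j^{[u]}$ be the standardized version of $\zeta_j1\{|\zeta_j|\le u\}$. If $\zeta_0$ has all moments, then as $u\to\infty$
\begin{equation}\label{eq:trunc}
|\zeta_0^{[u]}|\le2u,\qquad E|\zeta_0^{[u]}|^3=O(1),\qquad E(\zeta_0-\zeta_0^{[u]})^2=O(u^{-p})\ \text{ for every }p.
\end{equation}

\begin{theorem}\label{thm:dec}
Suppose that $\zeta_0$ has all moments, and let $\epsilon>0$ and $0<\theta<1/6$. There are $a>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $b\in\ell^2(\mathbb Z)$ have norm $\sigma\le1$, and put $Q_d=\sum_jb_{j-d}\zeta_j$. Suppose that
\[
\#\{d\in\mathbb Z:\ |\Cov(Q_0,Q_d)|>a/\log N\}\le N^\theta .
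\]
Then every Borel set $A$ with $P[Q_0\in A]\ge N^{-1+6\theta}$ satisfies
\[
P\Big[\min_{0\le d<N}\dist(Q_d,A)>\epsilon\Big]\le5N^{-1/2}+4e^{-a/\sigma^2}.
\]
\end{theorem}

\begin{proof}
Put $y=\epsilon/13$ and $a=y^2/2$. All estimates below hold for large $N$, uniformly in $b$ and $A$.

\emph{A sparse set of shifts.} Let $B=\{j:|b_j|>N^{-\theta}\}$, so that $|B|\le N^{2\theta}$. Call a lag forbidden if it lies in $B-B$ or is counted in the hypothesis. There are at most $2N^{4\theta}$ forbidden lags. Select each $d\in\{0,\dots,N-1\}$ independently with probability $N^{-5\theta}$. Call a selected $d$ good if no other selected point is at a forbidden lag from it, and
\[
\sum_{d'\ne d\text{ selected}}\ \sum_{j\in B+d'}b_{j-d}^2\le N^{-2\theta}.
\]
Given that $d$ is selected, the first requirement fails with probability at most $2N^{-\theta}$. The double sum has mean at most $N^{-5\theta}|B|\le N^{-3\theta}$, so the second fails with probability at most $N^{-\theta}$. We may therefore fix a selection whose set $\mathcal D$ of good points has at least $N^{1-5\theta}/2$ elements.

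\emph{Decomposition.} The sets $B+d$, $d\in\mathcal D$, are disjoint. Let $\mathcal B$ be their union. For $d\in\mathcal D$ write $Q_d=U_d+W_d+\Delta_d$, where the three terms collect the indices $j$ in $B+d$, outside $\mathcal B$, and in $\mathcal B\setminus(B+d)$, respectively. The $U_d$ are i.i.d.\ and independent of the family $(W_d)$. The coefficients of $W_d$ are bounded by $N^{-\theta}$, and $\Var\Delta_d\le N^{-2\theta}$. The Marcinkiewicz--Zygmund inequality gives $\|\Delta_d\|_p\le C_pN^{-\theta}$ for every $p$, whence
\begin{equation}\label{eq:Delta}
P\big[\max_d|\Delta_d|>y\big]\le1/N .
\end{equation}

Let $W'_d$, $d\in\mathcal D$, be independent copies of $\sum_{j\notin B}b_j\zeta_j$, built from new innovations. The variables $U_d+W_d'$ are independent copies of $Q_0$. One of them lies in $A$, except with probability at most $\exp(-N^\theta/2)$. Furthermore $\Var W_d'-\Var W_d=\Var\Delta_d$, and for $d\ne d'$
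\[
|\Cov(W_d,W_{d'})|\le|\Cov(Q_d,Q_{d'})|+|\Cov(U_d+\Delta_d,U_{d'}+\Delta_{d'})|\le\frac a{\log N}+3N^{-\theta}.
\]
Thus the covariance matrices of $(W_d)$ and $(W_d')$ differ by at most $y^2/\log N$ in each entry.

\emph{Comparison.} Condition on the $U_d$, and put
\[
f_d(w)=-\dist(U_d+w,A),\qquad H=\max_df_d(W_d),\qquad H'=\max_df_d(W_d').
\]
Replace the innovations in all $W_d$ and $W_d'$ by their truncations at $u=N^{\theta/2}$. By \eqref{eq:trunc} and Chebyshev's inequality, this changes $H$ and $H'$ by at most $y$, except with probability $1/N$. Now apply Theorem~\ref{thm:comp}(i) with $\delta=N^{-\theta}$ and $\gamma=(2+\log N)/y$. Its hypothesis holds because $\gamma\delta u\to0$, and $\gamma^2\delta\to0$ as well.

It follows that $H$ and $H'$ are each within $4y$ of the mean of their Gaussian versions, except with total probability $N^{-1}+4N^{-1/2}+4e^{-a/\sigma^2}$. By Theorem~\ref{thm:comp}(ii) these two means differ by at most $4y$. If some $U_d+W_d'$ lies in $A$, then $H'=0$, and so $H\ge-12y$. Together with \eqref{eq:Delta} this proves the theorem.
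\end{proof}

\section{Proofs of the Main Results and Required Lemmas}\label{sec:proofs}

Lemma~\ref{lem:red} below shows that, almost surely, $\bar X(k,l)-\bar Y(k,l)$ is uniformly small over all segments of length at least $r$ when $r$ is large. We can therefore work with $\bar Y$.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By Assumption~\ref{ass}, for every $u>0$ there is a $C_u$ such that
\begin{equation}\label{eq:count}
\#\{k\in\mathbb Z:|\rho(k)|>y\}\le C_ue^{u/y}\qquad\text{for all }y>0.
\end{equation}
Taking $y=2u/\log l$ gives $V(l)\le2u/\log l+C_u\rho(0)l^{-1/2}$. Hence $V(l)\log l\to0$.

The coefficients of $\bar Y(0,l)$ are bounded by $(\rho(0)/l)^{1/2}$. Truncate the innovations at $l^{1/4}$ and apply Bernstein's inequality, using \eqref{eq:trunc} and Chebyshev's inequality for the remainder. For all fixed $x,p>0$ this gives
\begin{equation}\label{eq:super}
P[|\bar Y(0,l)|\ge x]\le2\exp\Big\{-\frac{x^2}{C(V(l)+xl^{-1/4})}\Big\}+O(l^{-p})=O(l^{-p}).
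\end{equation}

For the lower bound let $J=J_r(A^\epsilon)$ and $q_l=P[\bar Y(0,l)\in A^\epsilon]$. If $J=\infty$, then almost surely no segment of length at least $r$ has $\bar Y\in A^\epsilon$. Otherwise the probability that such a segment ends by time $e^{(1-\epsilon)J}$ is at most
\[
e^{(1-\epsilon)J}\sum_{l\ge r}q_l\le\sum_{l\ge r}q_l^{\epsilon}.
\]
This is summable in $r$ by \eqref{eq:super}. The Borel--Cantelli lemma and Lemma~\ref{lem:red} give the first inequality in \eqref{eq:A}.

For the upper bound let $J=J_r(A_\epsilon)$, which we may assume finite. By \eqref{eq:super} the supremum defining $J$ is attained at some $l\ge r$, and $J/\log l\to\infty$ as $r\to\infty$. Choose $\theta\in(0,1/6)$ with $(1-6\theta)^{-1}<1+\epsilon$, and take $a$ from Theorem~\ref{thm:dec} for $\theta$ and $\epsilon/2$. Put
\[
N=\lceil e^{J/(1-6\theta)}\rceil,\qquad Q_d=\bar Y(d,d+l).
\]
Then $l=N^{o(1)}$. The covariance $\Cov(Q_0,Q_d)$ is an average of values $\rho(k)$ with $|k-d|<l$. By \eqref{eq:count} with $u=a\theta/2$, its modulus exceeds $a/\log N$ for at most $2lC_uN^{\theta/2}\le N^\theta$ lags. Hence some $Q_d$ with $0\le d<N$ is within $\epsilon/2$ of $A_\epsilon$, except with probability $5N^{-1/2}+4e^{-a/V(l)}$. This is summable in $r$. By Borel--Cantelli and Lemma~\ref{lem:red}, $T_r(A)\le N+l\le e^{(1+\epsilon)J}$ for all large $r$.

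Under the large deviation principle, the monotonicity of $h_r$ gives $\liminf J_r(A^\epsilon)/h_r\ge\inf_{A^\epsilon}I$. Also $\limsup J_r(A_\epsilon)/h_r\le\inf_{A_\epsilon}I$. Letting $\epsilon\to0$ and using the goodness of $I$ proves \eqref{eq:A2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
We use Lemmas~\ref{lem:elem} and~\ref{lem:gauss} below. Define
\begin{equation}\label{eq:H}
H(r,m)=\max\{\bar Y(k,l):\ 0\le k<l\le2^mr,\ r\le l-k<2r\}-\bar Y(0,2^mr).
\end{equation}
A segment of length at least $r$ can be cut into pieces with lengths in $[r,2r)$. So the maximum is also the largest average over all segments of length at least $r$ in $(0,2^mr]$. By the ergodic theorem the subtracted term tends to zero almost surely as $r\to\infty$, uniformly in $m$.

\emph{Concentration.} Fix $L,\epsilon>0$. We claim that there is an $a>0$ such that, for large $r$,
\begin{equation}\label{eq:conc}
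P[|H(r,m)-M(r,m)|>4\epsilon]\le2e^{-am}\quad\text{if }\tfrac12m_r\le m\le2m_r\text{ and }mD_m\le L.
\end{equation}
Indeed, $H(r,m)$ is the maximum of $N\le2^mr^2$ linear statistics. By Lemma~\ref{lem:elem}(i) and (iii), we may take $\sigma^2=2L/m$ and $\delta=\delta_r$ in Theorem~\ref{thm:comp}. Choose $y=\epsilon$ and $\gamma=(2+m+2\log r)/\epsilon$. Then $\gamma\delta_r$ and $\gamma^2\delta_r\sigma^2$ are $O((m_r+\log^2r)\delta_r)$ and tend to zero. The Gaussian mean is $M(r,m)+o(1)$ by Lemma~\ref{lem:gauss}. This proves \eqref{eq:conc}.

\emph{Classes of lengths.} Since $m_r$ may grow very slowly, these bounds need not be summable over $r$. We group the integers $r$ into classes according to the pair $(\lfloor\log_2r\rfloor,m_r)$. By Lemma~\ref{lem:elem}(iv), at most $Cm^2$ classes have $m_r=m$. Suppose that each class is assigned an event of probability $O(e^{-a\sqrt m})$, for some $a>0$. Then almost surely only finitely many of these events occur. We call such events negligible.

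Fix $0<\eta<1/4$, put $\epsilon=\eta c/24$, and consider a class with $m_r=m$ large.

\emph{Lower bound.} Let $r$ be the smallest element of the class, and put $m^-=\lfloor(1-\eta)m\rfloor$. Since $M(r,m-1)<c$, Lemma~\ref{lem:elem}(ii) gives
\[
M(r,m^-)\le c\sqrt{m^-/(m-1)}\le c-8\epsilon,\qquad m^-D_{m^-}\le2c^2/\eta.
\]
By \eqref{eq:conc}, $H(r,m^-)\le c-4\epsilon$ outside a negligible event. With Lemma~\ref{lem:red} we conclude that, almost surely for all but finitely many classes, every $r'$ in the class satisfies
\begin{equation}\label{eq:low}
T_{r'}(c)\ge T_r(c)>2^{m^-}r\ge2^{m^--1}r'.
\end{equation}

\emph{Upper bound.} Now let $r$ be the largest element of the class. Put $m^+=\lceil(1+\eta)m\rceil$ and $m^*=m^++\lceil\eta m\rceil$, and choose $L$ with $\frac14\sqrt{\eta L/6}\ge c+4\epsilon$. We show that, outside a negligible event,
\begin{equation}\label{eq:goal}
H(r,n)\ge c+4\epsilon\qquad\text{for some }n\le m^*.
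\end{equation}
By Lemma~\ref{lem:elem}(ii), $M(r,m^+)\ge c\sqrt{1+\eta}\ge c+8\epsilon$. If $mD_{m^+}\le L$, then \eqref{eq:goal} follows from \eqref{eq:conc} with $2L$ in place of $L$.

Suppose instead that $mD_{m^+}>L$. We look for a range of scales on which $D_j$ is large and roughly constant. Choose $j\in[m^+,m^*)$ to maximize $(m^*-j)^2D_j$, and put $k=m^*-j$ and $h=\lfloor k/2\rfloor$. Maximality gives
\[
k^2D_j\ge\eta^2Lm,\qquad D_{j+h}\le4D_j .
\]
Since $D_j\le V(r)\le1$ and $k\le2\eta m$, we obtain $h\ge\frac13\eta\sqrt{Lm}$ and $hD_j\ge\eta L/6$.

In $(0,2^{j+h}r]$ take the $2^{h-1}$ segments of length $r$ that start at multiples of $2^{j+1}r$. Subtract $\bar Y(0,2^{j+h}r)$ from their averages. By Lemma~\ref{lem:elem}(i), the resulting statistics have variances at most $\sigma^2=8D_j$, and their differences have variances at least $2D_j$. Compare them by (G2) with independent $N(0,D_j)$ variables. For large $h$, the Gaussian mean of their maximum is at least $\sqrt{hD_j}=:4y$.

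Apply Theorem~\ref{thm:comp}(i) with $\gamma=4\sqrt{h/D_j}$. Then $(2+\log N)/\gamma\le y$, while $\gamma\delta_r$ and $\gamma^2\delta_r\sigma^2$ are $O(m\delta_r)=o(1)$. Hence $H(r,j+h)\ge y\ge c+4\epsilon$, except with probability $2e^{-h/256}$. This proves \eqref{eq:goal}.

By Lemma~\ref{lem:red}, almost surely for all but finitely many classes, every $r'$ in the class satisfies $T_{r'}(c)\le T_r(c)\le2^{m^*+1}r'$. Together with \eqref{eq:low}, this places all limit points of $\log_2(T_r(c)/r)/m_r$ in $[1-\eta,1+2\eta]$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The coefficients of $\bar Y(0,r)/V(r)$ tend to zero uniformly, by Lemma~\ref{lem:elem}(iii). Hence $V(r)\log Ee^{\lambda\bar Y(0,r)/V(r)}\to\lambda^2/2$ for all $\lambda$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives a large deviation principle with nondecreasing speed $1/V(r)$ and rate $x^2/2$. This proves the first assertion, and \eqref{eq:A2} shows that (i) implies (ii). By Lemma~\ref{lem:elem}(ii),
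\begin{equation}\label{eq:first}
c^2\le2m_r\big(V(r)-\rho(2^{m_r}r)\big)\log2 .
\end{equation}
Theorem~\ref{thm:B} therefore gives $\liminf\log(T_r(c)/r)/\log(1/p_r)\ge1$, so (ii) implies (iii).

Assume (iii). Then $m_r\log2\sim c^2/(2V(r))$, and \eqref{eq:first} forces $\rho(2^{m_r}r)=o(V(r))$. Since $V(t)\le\rho(t')+2\rho(0)t'/t$, it follows that $V(4^{m_r}r)=o(V(r))$. Put $y(s)=1/V(2^s)$ and $F(s)=s+2m_{2^s}$. Then $y$ is nondecreasing, $y(s+1)\le2y(s)$, and
\[
F(s)\le s+Cy(s),\qquad y(F(s))/y(s)\to\infty .
\]
Iterate $s_{i+1}=F(s_i)$ from a large $s_0$. The values $y(s_i)$ at least double at each step, so $s_{i+1}\le s_0+2Cy(s_i)$. By monotonicity, $s=O(y(s))$ as $s\to\infty$.

Given a large $s'$, let $s$ be the largest integer with $F(s)\le s'$. Then $s\to\infty$ with $s'$, and
\[
s'<F(s+1)=O(y(s))=o\big(y(F(s))\big)=o(y(s')).
\]
Thus $V(k)\log k\to0$, and (i) follows from $0\le\rho(k)\le V(k)$.
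\end{proof}

\begin{lemma}\label{lem:red}
Almost surely, $\max_{0\le k<l}|\bar X(k,l)-\bar Y(k,l)|\to0$ as $l\to\infty$.
\end{lemma}

\begin{proof}
Let $\bar e_t$ be the average of the $e_{i,j}(t)$ over all customers present at time $t$. Then $\bar X(k,l)$ is the average of $Y_t+\bar e_t$ over $(k,l]$ with weights $\lfloor t^\alpha\rfloor$. The moment assumptions and Borel--Cantelli give $\bar e_t\to0$ and $Y_t=o(t^\alpha)$ almost surely. The ergodic theorem gives $Y_1+\dots+Y_t=o(t)$.

The total weight satisfies $\Omega:=\sum_{t=k+1}^lt^\alpha\ge(l-k)l^\alpha/(\alpha+1)$. So the contribution of the $\bar e_t$ tends to zero uniformly in $k$. Replacing $\lfloor t^\alpha\rfloor$ by $t^\alpha$ changes the weighted average of the $Y_t$ by $O(l^{-\alpha}\max_{t\le l}|Y_t|)=o(1)$.

It remains to bound $\sum_{t=k+1}^l\omega_tY_t$, where $\omega_t=t^\alpha/\Omega-1/(l-k)$. The $\omega_t$ increase and sum to zero. Hence their total variation and $|\omega_{k+1}|+|\omega_l|$ both equal $(l^\alpha-(k+1)^\alpha)/\Omega\le C/l$. Summation by parts bounds the sum by $2Cl^{-1}\max_{t\le l}|Y_1+\dots+Y_t|$, which tends to zero.
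\end{proof}

For the last two lemmas assume the hypotheses of Theorem~\ref{thm:B}. Write $\bar Y_S$ for the average over a segment $S$, and put $\Phi_r=\phi_0+\dots+\phi_{r-1}$ and $\delta_r=\Phi_r/r$.

\begin{lemma}\label{lem:elem}
\begin{enumerate}[(i)]
\item The sequences $\rho(l)$ and $V(l)$ are nonincreasing. The sequence $lV(l)$ is nondecreasing, and so is $l(V(l)-\rho(t))$ for $l\le t$. Let $j\ge1$. If $S,S'$ have length at least $r$ and lie in a segment of length $2^jr$, then $E(\bar Y_S-\bar Y_{S'})^2\le2D_j$. If they have length $r$ and start at least $2^{j+1}r$ apart, then $E(\bar Y_S-\bar Y_{S'})^2\ge2D_j$.
\item $M(r,m)\le\sqrt{2mD_m\log2}$, and for $m'\ge m$
\[
M(r,m')\ge\sqrt{m'/m}\;M(r,m),\qquad M(r,m')\ge\sqrt{(m'-m)D_m}.
\]
\item If $S$ has length at least $r$, the coefficients of $\bar Y_S$ lie in $[0,\delta_r]$. As $r\to\infty$ we have $m_r\to\infty$, $\delta_r/V(r)\to0$ and $(m_r+\log^2r)\delta_r\to0$.
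\item For each $m$, the integers $r$ with $m_r=m$ give at most $Cm^2$ values of $\lfloor\log_2r\rfloor$, where $C$ does not depend on $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sum $\rho(k)=\sum_{j\ge0}\phi_j\phi_{j+k}$ is nonnegative and nonincreasing. The variance $V(l)$ is the mean of $\rho$ at the distance between two independent uniform points of $\{1,\dots,l\}$, and this distance increases stochastically with $l$. Next,
\[
l(V(l)-\rho(t))=\sum_{|k|<l}(1-|k|/l)(\rho(k)-\rho(t))
\]
increases with $l\le t$, and the same holds with $0$ in place of $\rho(t)$. The last two claims hold because $\Cov(\bar Y_S,\bar Y_{S'})$ is at least $\rho(2^jr)$ in the first case and at most $\rho(2^jr)$ in the second.

(ii) For the upper bound take the $\lambda_j$ equal. For any nondecreasing sequence $(\lambda_j)$ we have
\[
\sum_{j\le m'}\lambda_j\ge\frac{m'}m\sum_{j\le m}\lambda_j,\qquad\sum_{j\le m'}\lambda_j\ge(m'-m)\lambda_m,\qquad\sum_{j\le m}\frac{d_j}{\lambda_j}\ge\frac{D_m}{\lambda_m}.
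\]
The first inequality gives the first lower bound, after dropping the $d_j$ with $j>m$ and rescaling $\lambda$ by $\sqrt{m'/m}$. The other two give the second.

(iii) The coefficients of an average of length $l\ge r$ lie in $[0,\Phi_l/l]$, and $\Phi_l/l\le\delta_r$. The innovations $\zeta_{r+1},\dots,\zeta_{2r}$ do not enter $\bar Y(0,r)$, and $\Phi_i\ge(i/r)\Phi_r$ for $i\le r$. Hence
\[
2V(r)\ge2D_1\ge E\big(\bar Y(r,2r)-\bar Y(0,r)\big)^2\ge r^{-2}\sum_{i=1}^r\Phi_i^2\ge\frac{\Phi_r^2}{3r}.
\]
By (ii), $c^2/(2V(r))\le m_r\le2+c^2/D_1\le2+6c^2r/\Phi_r^2$. The assertions follow from $\Phi_r\to\infty$ and $\delta_r\le(\rho(0)/r)^{1/2}$.

(iv) If $m_r=m$ and $s=\lfloor\log_2r\rfloor$, then (i) and (ii) give
\[
V(2^s)-\rho(2^{s+m+1})\ge D_m\ge c^2/(2m).
\]
The left side is nonnegative for all $s$, so it suffices to show that its sum over $s\ge0$ is $O(m)$. Telescoping gives $\sum_s(\rho(2^s)-\rho(2^{s+m+1}))\le(m+1)\rho(0)$. Also
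\[
V(2^s)-\rho(2^s)\le2^{1-s}\sum_{k=0}^{2^s-1}\big(\rho(k)-\rho(2^s)\big)=2^{1-s}\sum_{k=1}^{2^s}k\big(\rho(k-1)-\rho(k)\big),
\]
and the sum of this over $s$ is at most $4\rho(0)$.
\end{proof}

\begin{lemma}\label{lem:gauss}
If the innovations are standard normal, then $EH(r,m)=M(r,m)+o(\sqrt{mD_m})$ as $m\to\infty$, uniformly in $r$.
\end{lemma}

\begin{proof}
Put $t=2^mr$ and $h=\lceil\sqrt m\,\rceil$. The term subtracted in \eqref{eq:H} has mean zero, so we may keep it or drop it as convenient. Constants $C$ are absolute.

\emph{Lower bound.} Let $(\check D_j)_{0\le j\le m}$ be the greatest convex minorant of $(D_j)_{0\le j\le m}$. Its increments $\check d_j$ are nonnegative, nondecreasing, and constant between consecutive indices at which $\check D_j=D_j$. Take $\lambda_j=(\check d_j/(2\log2))^{1/2}$ in \eqref{eq:M}, passing to a limit if some of these vanish. This gives
\begin{equation}\label{eq:hull}
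M(r,m)\le\sum_{j\le m}\big(2\check d_j\log2\big)^{1/2}.
\end{equation}

Let $q=\lfloor(m-1)/h\rfloor-1$. Consider the segments of length $r$ starting at the points $r\sum_{i=1}^qa_i2^{ih+2}$, with integer digits $0\le a_i<2^{h-1}$. They lie in $(0,t]$. If $i$ is the highest position at which the digits of two segments differ, they start at least $2^{ih+1}r$ apart. By Lemma~\ref{lem:elem}(i), the difference of their averages has variance at least $2\check D_{ih}$. This is exactly the corresponding variance for the field
\[
\sum_{i=1}^q\big(\check D_{ih}-\check D_{(i-1)h}\big)^{1/2}g_{i;a_i,\dots,a_q},
\]
where the $g$'s are independent standard normals.

Choose $a_q,a_{q-1},\dots,a_1$ in turn, each to maximize its own term. The maximum of $2^{h-1}$ independent standard normals has mean $(1-o(1))\sqrt{2h\log2}$. By (G2) and the Cauchy--Schwarz inequality,
\[
EH(r,m)\ge(1-o(1))\sum_{j\le qh}\big(2\check d_j\log2\big)^{1/2}.
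\]
The sum in \eqref{eq:hull} is at most $C\sqrt{mD_m}$. Its terms with $j>qh$ number at most $2h$, so they add up to at most $C\sqrt{hD_m}$. This proves the lower bound.

\emph{Reduction to a grid.} Let the grid consist of $t$ and the multiples of $\ell=\lceil2^{-h}r\rceil$ in $[0,t]$. Enlarge each segment in \eqref{eq:H} to the smallest one with endpoints on the grid. Call the resulting family $\mathcal S$; its members have lengths in $[r,4r]$. We claim that
\begin{equation}\label{eq:grid}
EH(r,m)\le E\max_{S\in\mathcal S}\bar Y_S+C\sqrt{D_m}.
\end{equation}
This is trivial if $\ell=1$. Otherwise $\ell\le2^{1-h}r$. Put $\Sigma_k=\sum_{i=1}^k(Y_i-\bar Y(0,t))$. For $1\le l=|k-k'|\le r$, Lemma~\ref{lem:elem}(i) gives
\[
E(\Sigma_k-\Sigma_{k'})^2\le2l^2(V(l)-\rho(t))\le2lrD_m .
\]
By comparison (G2) with a Gaussian random walk, the oscillation of $\Sigma$ on one grid cell has mean at most $C\sqrt{\ell rD_m}$. It is a $\sqrt{2\ell rD_m}$-Lipschitz function of the innovations. There are at most $2^{m+h}$ cells, so by (G1) the largest oscillation $\omega$ satisfies $E\omega\le C2^{-h/2}r\sqrt{mD_m}$.

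Enlargement changes a centered sum by at most $2\omega$, and a length by a factor of at most $1+2^{2-h}$. Also $E\max_{\mathcal S}|\bar Y_S-\bar Y(0,t)|\le C\sqrt{mD_m}$, since $\log|\mathcal S|\le Cm$. The total error is thus at most $C2^{-h/2}\sqrt{mD_m}$, which proves \eqref{eq:grid}.

\emph{Upper bound.} Define successively coarser partitions $\mathcal P_0,\dots,\mathcal P_m$ of $\mathcal S$. For $j\le2$ the classes are singletons. For $3\le j<m$ a class consists of the segments $(k,l]$ with a given value of $\lfloor k/(2^{j-2}r)\rfloor$. The partition $\mathcal P_m$ has one class. Each class of $\mathcal P_j$ contains at most $\nu_j$ classes of $\mathcal P_{j-1}$, where $\nu_3=C4^h$, $\nu_m=8$ and all other $\nu_j$ equal $2$.

For $j\ge3$, two members of a class of $\mathcal P_j$ lie in a segment of length $2^jr$. By Lemma~\ref{lem:elem}(i) and (G2), $E\max_{\mathcal S}\bar Y_S\le E\max_{\mathcal S}G_S$, where
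\[
G_S=\sum_{j=1}^m\sqrt{d_j}\;g_{j,[S]_{j-1}},
\]
$[S]_{j-1}$ is the class of $S$ in $\mathcal P_{j-1}$, and the $g$'s are independent standard normals.

For a class of $\mathcal P_j$, let $\Gamma$ be the maximum over that class of the sum of the first $j$ terms of $G_S$. Let $\psi_j(\lambda)$ be the largest value of $\lambda\log Ee^{\Gamma/\lambda}$ over the classes. By Jensen's inequality $\psi_j$ is nonincreasing on $\lambda>0$. Bounding a maximum of exponentials by their sum gives
\[
\psi_j(\lambda)\le\lambda\log\nu_j+\frac{d_j}{2\lambda}+\psi_{j-1}(\lambda),\qquad\psi_0=0.
\]
Hence, for $0<\lambda_1\le\dots\le\lambda_m$,
\[
E\max_{\mathcal S}G_S\le\psi_m(\lambda_m)\le\sum_{j=1}^m\Big(\lambda_j\log2+\frac{d_j}{2\lambda_j}\Big)+Ch\lambda_m .
\]
Replacing each $\lambda_j$ by $\min(\lambda_j,m^{-1/4}\sqrt{D_m})$ increases the sum by at most $m^{1/4}\sqrt{D_m}$. It also makes the last term at most $Cm^{1/4}\sqrt{D_m}$. Taking the infimum over $(\lambda_j)$ and using \eqref{eq:grid}, we obtain $EH(r,m)\le M(r,m)+Cm^{1/4}\sqrt{D_m}$.
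\end{proof}

\end{document}
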